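\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\wt}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\title{Accelerated zeroth-order parallel sampling from a cold start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $m\le d$ processors and exact function evaluations, a smooth strongly convex function on $\R^d$ with condition number $\kappa$ can be minimized in about $\sqrt\kappa\,d/m$ parallel rounds. We show that the associated Gibbs distribution can be sampled at the same cost, up to a subpolynomial factor. For every $\alpha>0$, total variation error $\epsilon$ is reached in $C_\alpha\sqrt\kappa\,(d/m)(\kappa d/\epsilon)^\alpha$ expected rounds. The algorithm starts from a point near the mode. It needs no warm start and no bound on derivatives beyond the Hessian. The result follows from a sampler that uses $C_\alpha\sqrt\kappa\,(\kappa d/\epsilon)^\alpha$ gradient evaluations in expectation, and thus attains the optimal exponents of the condition number and of the dimension simultaneously. The main tool is a Hamiltonian scheme whose integration error is bounded by the entropy that the scheme dissipates. It is combined with a recursion over scales, in which many inexpensive copies of one sample replace many expensive fresh samples.
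\end{abstract}

\noindent\textbf{Keywords:} Acceleration; Hamiltonian Monte Carlo; Hypocoercivity; Log-concave distributions; Parallel computing; Zeroth-order optimization.

\section{Introduction}

When a log-density can only be evaluated pointwise, parallel processors are a natural substitute for its gradient. In optimization their value is well understood. Nesterov's method with finite differences minimizes a smooth strongly convex function in $\sqrt\kappa\,d/m$ rounds of $m\le d$ evaluations, up to logarithms. See \citet{NS17} for randomized versions.

\citet{PZ26} asked how closely sampling can follow this example. They showed that inserting zeroth-order gradient estimators into Langevin algorithms is inefficient. They then designed a random-slice sampler that needs about $\kappa^{5/2}d/\sqrt m$ rounds, which is a factor $\kappa^2\sqrt m$ above the optimization benchmark.

Here we remove this factor, up to a subpolynomial term, for smooth strongly log-concave targets. The difficult part is the dependence on $\kappa$. To our knowledge, even with exact gradients, no sampler was known to achieve $\sqrt\kappa$ from a cold start without paying a power of $d$.

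\subsection{Contributions of the paper}

Section~\ref{sec:main} states the main results, Theorem~\ref{thm:main} and Corollary~\ref{cor:main}. There are two obstacles to proving them. First, high-order integrators need a smoothed potential, whose gradient can only be estimated, and the estimation noise destroys the momentum on which acceleration relies. Second, these integrators are accurate only near equilibrium. After a cold start, the error of one step can be much larger than the progress that an accelerated method makes in one step.

Section~\ref{sec:circ} develops tools for simulating smoothed gradients. Section~\ref{sec:ham} introduces a Hamiltonian scheme that overcomes each obstacle in the absence of the other. It produces an almost independent copy of a given exact sample at accelerated cost (Section~\ref{sec:copy}). It also converges at the accelerated rate from a cold start if smoothed gradients are available (Section~\ref{sec:cold}). Section~\ref{sec:rec} joins the two results by an induction on the condition number. Proofs are in Appendix~\ref{app:proofs}, and auxiliary lemmas are in Appendix~\ref{app:tech}.

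\subsection{Previous work on parallel and accelerated sampling}

We omit logarithmic factors in this discussion. Random-walk Metropolis needs $\kappa d$ evaluations \citep{ALPW24}. Under a Hessian-Lipschitz condition, \citet{GZ25} run it in $\kappa d/m$ rounds for $m\lesssim\sqrt d$. For well-conditioned targets, \citet{ACV24} reach polylogarithmic depth with $\sqrt d$ gradients per round, which amounts to $d^{3/2}$ function values.

\citet{Lu26} proved accelerated entropy decay for underdamped Langevin dynamics, and \citet{MW26} and \citet{MSWW26} treated randomized Hamiltonian Monte Carlo. Implementable algorithms use $\kappa^{2/3}d^{1/3}$ gradients \citep{CCRZ26}, or $\sqrt\kappa\,d^{1/4}$ from a warm start \citep{CCLZ26a,YGC26}. The latter bound becomes $\kappa^{6/7}d^{1/4}$ when the warm-up is included \citep{YGC26}. The known cold-start bounds proportional to $\sqrt\kappa$ carry a factor of at least $d$; see \citet{LL26} and \citet[Table~1]{ZS26}.

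In another direction, \citet{CCLZ26b} combine Gaussian smoothing with Picard iteration, and \citet{OAI26} samples with $d^{o(1)}$ gradients when $\kappa=2$ and $\epsilon=1/10$. We credit these two works for the strategy of Section~\ref{sec:circ} and Lemmas~\ref{lem:tensor}--\ref{lem:picard}. That strategy consists of dimension-free derivative bounds for smoothed potentials, and of the recursive generation of their gradients with Gaussian error by means of a stationary flow. We prove the version that we need, which has positive weights and accepts noisy gradients. Our entropy argument adapts the Wasserstein corrector of \citet{Lu26}, and our position updates are those of the proximal sampler \citep{LST21,CCSW22}.

\section{Zeroth-order parallel sampling at the optimization rate}\label{sec:main}

\subsection{Framework and main results}

The target is $\pi\propto e^{-U}$ on $\R^d$. A \emph{parallel round} consists of $m$ exact evaluations of $U$. Arithmetic is exact, and only evaluations are counted.

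\begin{assumption}\label{ass}
$U$ is twice continuously differentiable and $\lambda I\preceq\nabla^2U\preceq LI$ for known $0<\lambda\le L$. We write $\kappa=L/\lambda$. A point $x_0$ with $|x_0-x_*|^2\le d/\lambda$ is given, where $x_*$ is the minimizer of $U$.
\end{assumption}

Nesterov's method finds such a point from any starting point, at a cost of $\sqrt\kappa$ gradients times a logarithm.

\begin{theorem}\label{thm:main}
For every $\alpha>0$ there is a constant $C_\alpha$ with the following property. Under Assumption~\ref{ass}, for every $\epsilon\in(0,1/2)$, a randomized algorithm returns a sample within total variation distance $\epsilon$ of $\pi$. It evaluates $\nabla U$ at most $C_\alpha\sqrt\kappa\,(\kappa d/\epsilon)^\alpha$ times in expectation.
\end{theorem}

\begin{corollary}\label{cor:main}
Under Assumption~\ref{ass}, for every $\alpha>0$ and $m\ge1$, the same accuracy can be reached from evaluations of $U$ alone. The expected number of parallel rounds is at most
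\[
C_\alpha\,\sqrt\kappa\,\Big\lceil\frac{d+1}{m}\Big\rceil\Big(\frac{\kappa d}{\epsilon}\Big)^{\alpha}.
\]
\end{corollary}

\subsection{Comparison with lower bounds}

Gaussian targets already require order $\min(\sqrt\kappa,d)$ gradients \citep{CDLLN24}. Hence the exponent $1/2$ in Theorem~\ref{thm:main} is optimal. Its subpolynomial factor cannot be made polylogarithmic, because $\exp\{\Omega(\log^{1/3}d)\}$ gradients are necessary at $\kappa=2$ \citep{ZS26}.

The factor $d/m$ in Corollary~\ref{cor:main} is also necessary, by a standard argument. Take $U(x)=|x|^2/2-\ip\theta x$ with $\theta\sim N(0,I/2)$, and $x_0=0$. Then $d/10$ evaluations reveal only a projection of $\theta$ of rank at most $d/10$. With high probability, an output with $|X|^2\le2d$ therefore has $\ip X\theta\le d/3$. A sample from $\pi$ instead has $|X|^2\approx3d/2$ and $\ip X\theta\approx d/2$.

We do not prove that the product $\sqrt\kappa\,d/m$ is necessary. The constants $C_\alpha$ are very large, so our results are complexity statements and not practical recommendations.

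\subsection{Smoothing and conventions}

We write $|\cdot|$ for the Euclidean and Hilbert--Schmidt norms, and $\|\cdot\|$ for the $L^2$ norm of a random vector. The standard Gaussian law is $\gamma$, and $G,G',Z$ denote independent vectors with this law. For convex $\Phi$ and $r>0$, put
\[
\Phi_r(y)=-\log\E\,e^{-\Phi(y+rG)},\qquad
\nu^\Phi_{y,r}(x)\propto\exp\Big\{-\Phi(x)-\frac{|x-y|^2}{2r^2}\Big\}.
\]
We use the following standard facts. First, $(\Phi_s)_r=\Phi_{\sqrt{s^2+r^2}}$ and $0\preceq\nabla^2\Phi_r\preceq r^{-2}I$. Smoothing preserves upper bounds on the Hessian, and it turns $\lambda$-convexity into $(\lambda^{-1}+r^2)^{-1}$-convexity. The map $y\mapsto\nu_{y,r}$ is 1-Lipschitz in $W_2$. Finally, for $X\sim\nu_{y,r}$ and $\Phi$ with Lipschitz gradient,
\begin{equation}\label{eq:tweedie}
\nabla\Phi_r(y)=(y-\E X)/r^2=\E\,\nabla\Phi(X).
\end{equation}
The first equality holds for every convex $\Phi$. If $\nabla^2\Phi\preceq2I$, then \eqref{eq:tweedie} gives $|\nabla\Phi_r-\nabla\Phi|\le2(r\sqrt d+r^2|\nabla\Phi_r|)$.

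All estimates refer to a large parameter $\Delta$, and all dimensions are $O(\Delta)$. A quantity is \emph{polynomial} if it is at most $\Delta^C$, and \emph{small} if it is at most $\Delta^{-c}$, for fixed $C,c>0$. A construction has \emph{negligible} error and \emph{cheap} cost if, for all $A,\beta>0$, it can be tuned so that the error is at most $\Delta^{-A}$ and the cost is at most $\Delta^\beta$ whenever $\Delta\ge\Delta_0$. We write $\delta$ for a negligible quantity. The threshold $\Delta_0$ and the constants $C$ may depend on $A$, $\beta$ and the constants in the hypotheses. They never depend on $\Delta$, $d$ or the potential.

\section{Simulating smoothed gradients}\label{sec:circ}

A \emph{circuit} is a finite expression tree
\[
e=c+\sum_jw_j\nabla\Phi^j_{r_j}(e_j).
\]
Here $c$ is a known vector, the $w_j$ are scalars, and the $e_j$ are circuits. Each base potential $\Phi^j$ is convex with $\nabla^2\Phi^j\preceq2I$. A term of the sum is a \emph{gate}, with \emph{radius} $r_j$ and \emph{centre} $e_j$. We use the same symbol for a circuit and its value.

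The \emph{size} of $e$ is the number of gates in the tree, and its \emph{weight} is $\wt(e)=\sum_j|w_j|$. Its \emph{magnitude} $M(e)$ is $\sqrt d$ plus the largest norm of a base gradient at the corresponding centre. The pair $(e,\sigma)$ has \emph{load} at most $b$ if $\wt(e)\le b\sigma$, and $\wt(e')\le br$ for every gate with radius $r$ and centre $e'$. It is \emph{admissible} if moreover all radii lie in $[\Delta^{-C},r_0]$, where $r_0\le b$ and $br_0$ is small.

The value of a circuit cannot be computed, but it can be sampled with Gaussian error. The first step is to reduce the radius of a gate.

\begin{lemma}\label{lem:level}
Let $\Phi$ be a base potential, $\Delta^{-C}\le r\le b$, $br\le\Delta^{-c}$ and $|a|\le b$. Fix $\varrho=\Delta^{-c'}$ with $0<c'\le c/8$. There are $O(1)$ weights $p_j>0$ with sum one, and circuits $y_j(y,Z,G)$ of cheap size, such that the following holds with $M=\sqrt d+|\nabla\Phi(y)|$.
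\begin{enumerate}
\item[(i)] The law of $G+a\sum_jp_j\nabla\Phi_{\varrho r}(y_j)$ is within $\delta M$ of $N(a\nabla\Phi_r(y),I)$ in $W_2$. Each mixture $\E\,\nu_{y_j,\varrho r}$ is within $\delta M$ of $\nu_{y,r}$.
\item[(ii)] Every gate of $\nabla\Phi_{\varrho r}(y_j)$ has radius $sr$ for some $s\in[\varrho,1]$, and centre $y+r(a_1Z+a_2G)+e'$. Here $|a_1|,|a_2|\le1$, $|1-a_1|\le2s$, and $e'$ is a sum of gates with $\wt(e')\le C\varrho^{-4}br$.
\end{enumerate}
\end{lemma}

We iterate this reduction until the radius is negligible.

\begin{algo}[$\mathrm{Unfold}(w,r,y,\sigma,i)$]\label{alg:unfold}
Request a noisy centre $y+rZ$, and draw $G$. If $i=0$, return $w\nabla\Phi(y+rZ)+\sigma G$. Otherwise apply Lemma~\ref{lem:level} with $a=\sqrt2\,w/\sigma$ and return
\[
\sigma G/\sqrt2+\sum_j\mathrm{Unfold}\big(p_jw,\ \varrho r,\ y_j,\ \sigma\sqrt{p_j/2},\ i-1\big).
\]
\end{algo}

The output has the form $\sigma G_*+w\sum_lp_l\nabla\Phi(x_l)$. The sum is a convex combination over $O(1)$ \emph{leaves} $x_l$. The standard Gaussian vector $G_*$ is a fixed linear combination of the vectors $G$ that were drawn. We can therefore run the algorithm with a prescribed value of $G_*$.

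\begin{proposition}\label{prop:unfold}
Let $r$ and $b$ be as in Lemma~\ref{lem:level}, let $c'\le c/16$, and let $|w|\le b\sigma$. For a large enough constant depth, Algorithm~\ref{alg:unfold} has the following properties.
\begin{enumerate}
\item[(i)] In $W_2$, the output is within $\sigma\delta M$ of $N(w\nabla\Phi_r(y),\sigma^2I)$, and each leaf is within $\delta M$ of $\nu_{y,r}$.
\item[(ii)] Each leaf is $C$-Lipschitz in $y$, and $Cr$-Lipschitz in the vectors $Z$ and $G$.
\item[(iii)] Suppose that $y$ is a circuit of size $n$ and that $(y,r)$ has load at most $b$. Then each request concerns a circuit whose known vectors are available at that time. This circuit has load at most $C\varrho^{-5}b$, and its size is a cheap multiple of $n+1$.
\end{enumerate}
\end{proposition}

A \emph{noisy gradient of precision $|a|$} is a draw from $N(a\nabla\Phi(x),I)$ at a known point $x$. One exact gradient provides a noisy gradient of any precision.

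\begin{proposition}\label{prop:sim}
Let $(e,\sigma)$ be admissible with load at most $b$. Then $N(e,\sigma^2I)$ can be sampled with total variation error $\delta M(e)$. The number of noisy gradients used is a cheap multiple of the size of $e$, and their precision is a cheap multiple of $b$.

Moreover, let $r$ be small with $1/r$ polynomial. Then $\nu^\Phi_{y,r}$ can be sampled with total variation error $\delta(\sqrt d+|\nabla\Phi(y)|)$, using a cheap number of gradients of the base potential $\Phi$.
\end{proposition}

\section{A Hamiltonian scheme with a momentum reservoir}\label{sec:ham}

\subsection{The general methodology}

After rescaling space, put $V=U_1$ and $W=U_{\sqrt2}$, and let $\pi_V$ and $\pi_W$ be their Gibbs laws. Both potentials are $\Lambda^{-2}$-convex, where $\Lambda^2=\lambda^{-1}+2$. Let $(x_t,v_t)$ solve $\dot x=v$, $\dot v=-\nabla V(x)$. Fix a small step $h$, and set $\varsigma^2=h^2/\Lambda$ and $N=\lceil\Lambda h^{-3}\rceil$.

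We split the momentum into a \emph{driver} $v$, which moves the position, and a \emph{reservoir} $z$, which absorbs a perturbation $\zeta_t$. Two further errors, $\xi_t$ and $\xi_t'$, are covered by fresh noise. All three are generated from $(x,v,z,t)$ and independent randomness.

\begin{algo}[One epoch]\label{alg:epoch}
Given $y$, draw $p\sim\gamma$. Repeat the following steps a number of times that is uniform on $\{1,\dots,N\}$, and then return $y$.
\begin{enumerate}
\item Draw $x\sim\nu^V_{y,\sqrt2}$, $q\sim\gamma$, and $\tau$ uniformly on $[0,h]$.
\item Set $v=(p+q)/\sqrt2$ and $z=(p-q)/\sqrt2$. With the flow started at $(x,v)$, let $p_t=(v_t+z+\zeta_t)/\sqrt2$.
\item Replace $(y,p)$ by $y^+=x_\tau+\xi_\tau+\sqrt2\,G$ and $p^+=\sqrt{1-\varsigma^2}\,p_\tau+\xi'_\tau+\varsigma G'$.
\end{enumerate}
\end{algo}

To carry out step 1, draw $X\sim\nu^U_{y,\sqrt3}$ and then $x\sim N((2X+y)/3,\tfrac23I)$.

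We write $\cH$ for relative entropy with respect to the equilibrium law. Under that law $x\sim\pi_V$, the momenta are independent standard Gaussian vectors, and each noisy position is $x$ plus Gaussian noise. Every entropy is computed conditionally on an initial $\sigma$-field and on the earlier durations $\tau$, and is then averaged.

Let $H_n=\cH(x,p)$ at iteration $n=0,1,\dots$, and let $H_{n+1}(t)$ be its next value given $\tau=t$. The \emph{error} and the \emph{dissipation} of the iteration are
\begin{align*}
\cE_n(t)&=\{\cH(x,v,z+\zeta_t)-H_n\}_++\|\xi_t\|^2+\varsigma^{-2}\|\xi_t'\|^2,\\
\cD_n(t)&=H_n-H_{n+1}(t)+2\cE_n(t).
\end{align*}
When the argument $t$ is omitted, we mean the average over $[0,h]$. We impose two conditions.
\begin{enumerate}
\item[(C1)] $\cE_n\le\cD_n/4+\delta(1+H_n)$.
\item[(C2)] $\E(\zeta_t\mid x,v,z)=\int_0^t\{\nabla V(x_s)-f_s\}\,ds$, where for each $s$ one of the following holds.
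\begin{enumerate}
\item[(a)] $f_s=\nabla V(x_s)$.
\item[(b)] $\nabla^2U\preceq I$, and $f_s$ is within $\delta$ in $L^2$ of $\E\{\nabla U(\chi_s(x_s,z))\mid x,v,z\}$. Here $\chi_s$ is an independent random map that is $C$-Lipschitz in $z$. Given $x_s$, the $W_2$ distance between the law of $\chi_s(x_s,G)$ and $\nu^U_{x_s,1}$ has $L^2$ norm at most $\delta$.
\end{enumerate}
\end{enumerate}
Condition (C1) is a sampling analogue of the strong growth condition, under which stochastic gradients still allow acceleration in optimization \citep{VBS19}. Condition (C2) requires the mean force to be an average of gradients with positive weights.

\begin{proposition}\label{prop:mix}
Suppose that $\Lambda$, $1/h$ and the initial entropy are polynomial, and that (C1)--(C2) hold with negligible $\delta$. After $O(\log\Delta)$ epochs, a draw $x\sim\nu^V_{y,\sqrt2}$ has negligible entropy $\cH(x)$.
\end{proposition}

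A final draw from $\nu^U_{x,1}$ then gives a sample that is close to $\pi$.

\subsection{Copying a sample}\label{sec:copy}

If the chain starts from an exact sample, it is stationary, and high-order quadrature is accurate. We can then run Algorithm~\ref{alg:unfold} with its Gaussian vector taken from the reservoir. This adds only gradients of $U$ to the momentum, and no isotropic noise.

\begin{proposition}\label{prop:copy}
Let $\lambda I\preceq\nabla^2U\preceq LI$ with $\kappa$ polynomial. Given $X_0\sim\pi$, a cheap multiple of $\sqrt\kappa$ gradients suffices to generate $X$ such that $(X_0,X)$ is within negligible total variation distance of $\pi\otimes\pi$.
\end{proposition}

\subsection{A cold start with smoothed gradients}\label{sec:cold}

Away from equilibrium the integration error need not be small. The next result shows that the dissipation pays for it.

\begin{proposition}\label{prop:cold}
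Let $\Lambda$ and $1/h$ be polynomial. There are random circuits $\hat x_t$ and $\hat v_t$, with inputs $(x,v)$ and gates $\nabla V$, such that the update
\begin{equation}\label{eq:update}
y^+=\hat x_\tau+\sqrt2\,G,\qquad p^+=\sqrt{1-\varsigma^2}\,(\hat v_\tau+z)/\sqrt2+\varsigma G'
\end{equation}
satisfies (C1)--(C2) with negligible $\delta$. The shape of these circuits is independent of $(x,v)$, and their expected size is at most $Ch^{-2}$. Their size and weight never exceed $Ch^{-2}\varsigma^{-2}$. Every centre is $x+sv$, for some $s\in[0,h]$, plus gates of total weight at most $Ch^2$.
\end{proposition}

\section{Recursion over scales}\label{sec:rec}

To implement \eqref{eq:update} we need noisy gradients of high precision. By \eqref{eq:tweedie}, these are precise Gaussian observations of the mean of a better-conditioned law. The average of many copies of one sample is precise enough, and we show how to make its error Gaussian.

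Call a law \emph{accessible} if it is a translate of the law of $\sum_{i\le k}c_iX_i$, where $k=O(1)$ and $\sum c_i^2=1$. The \emph{parent law} of $(X_1,\dots,X_k)$ must have potential $\sum_iU(x_i)$ plus a known quadratic function with Hessian between $I$ and $CI$. Accessible laws are 1-strongly log-concave, by Pr\'ekopa's theorem.

\begin{proposition}\label{prop:mean}
Let $Q=\Delta^c$ for a fixed $c>0$, and let $0\preceq\nabla^2U\preceq LI$ with $L$ polynomial. Let $\nu$ be accessible with mean $\bar\nu$, and let $|a|\le Q^3$. Then $N(a\bar\nu,I)$ can be sampled with negligible total variation error. This takes a cheap number of draws from parent laws, and a cheap multiple of $Q^{16}\sqrt{L+1}$ gradients of $U$.
\end{proposition}

The factor $Q^{16}$ multiplies only the cost of copying. Writing $\mathrm{Cost}(\kappa)$ for the cost of a cold start, we obtain, up to cheap factors,
\[
\mathrm{Cost}(\kappa)\le Q\cdot\mathrm{Cost}(C\kappa/Q^2)+Q^{16}\sqrt\kappa .
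\]
The overhead is therefore paid once, and does not compound across scales. Taking $Q$ to be a small power of $\Delta$ gives Theorem~\ref{thm:main}.

\appendix
\section{Proofs}\label{app:proofs}

We use two elementary facts throughout. Adding independent $N(0,\sigma^2I)$ noise turns a $W_2$ error $\eta$ into a total variation error of at most $\eta/\sigma$. When ideal subroutines are replaced by approximate ones, the total variation errors add, and each can be evaluated under the law of the ideal run.

\subsection{Proof of Lemma~\ref{lem:level}}

\begin{proof}
Put $f(\omega)=\Phi(y+r\omega)$. Then $\nabla^2f\preceq2r^2I$, where $r^2\le br$ is small, and $\nabla f_s(\omega)=r\nabla\Phi_{sr}(y+r\omega)$. Take $T_\ell$, $F_\ell$, $\mu_\ell$ and $s=\sqrt{1-\ell^2}$ from Lemma~\ref{lem:time}, and let $\ell_*=\sqrt{1-\varrho^2}$. By Lemma~\ref{lem:tensor}, the chain rule and Gr\"onwall's inequality,
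\begin{equation}\label{eq:Tder}
|D^k(T_\ell^{\pm1}-\mathrm{id})|_\star\le Cr^2\varrho^{1-k},\qquad k\ge1,\quad \ell\le\ell_*.
\end{equation}

\emph{Step 1: vector fields that preserve the Gaussian law.} The Hamiltonian flow
\begin{equation}\label{eq:hamell}
\dot\omega=G,\qquad\dot G=-\omega-\ell\nabla f_s(\ell\omega)
\end{equation}
preserves $\mu_\ell\otimes\gamma$. In the variables $(Z,G)=(T_\ell^{-1}\omega,G)$ it preserves $\gamma\otimes\gamma$, as does the rotation field $(G,-Z)$. The difference of the two fields is $(J_\ell(Z)G,-S_\ell(Z))$, where
\[
J_\ell=(DT_\ell)^{-1}-I,\qquad S_\ell=\ell F_\ell+T_\ell Z-Z=\int_0^\ell tF'_t\,dt .
\]
Invariance means that $(S_\ell)_j=\sum_i\nabla^*_{Z_i}(J_\ell)_{ij}$. The difference therefore equals $\nabla^*\Omega_\ell$, where $\Omega_\ell$ is the antisymmetric matrix with off-diagonal blocks $J_\ell$ and $-J_\ell^\top$.

\emph{Step 2: the ideal centres.} By Fubini's theorem,
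\[
F_{\ell_*}-F_0=\frac{S_{\ell_*}}{\ell_*}+\int_0^{\ell_*}\frac{S_\ell}{\ell^2}\,d\ell,
\qquad\text{and}\qquad \frac{S_\ell}{\ell^2}=\int_0^1tF'_{t\ell}\,dt .
\]
Divide $[0,\ell_*]$ into $O(h_0^{-1}\log\Delta)$ cells of length comparable to $h_0(1-\ell^2)$, where $h_0=\Delta^{-c''}$ and $0<c''<c'$. By Lemma~\ref{lem:time}(i), piecewise interpolation of a large fixed degree has negligible error for $F_\ell$ and for $S_\ell/\ell^2$. Gauss--Legendre quadrature thus gives nodes $\ell_i$ and coefficients $c_i$ such that
\[
\Big\|F_{\ell_*}-F_0-\sum_ic_iS_{\ell_i}\Big\|\le\delta,\qquad\sum_i|c_i|\le C/h_0\le1/\varrho .
\]

Let $(Z_t,G_t)$, $t\in[0,1]$, be the flow of $-(a/r)\sum_ic_i\nabla^*\Omega_{\ell_i}$ started at $(Z,G)$. The field has linear growth, and the flow is stationary. Since $F_0=r\nabla\Phi_r(y)$ and $a/r$ is polynomial,
\[
\Big\|G+\frac ar\int_0^1F_{\ell_*}(Z_t)\,dt-\{G_1+a\nabla\Phi_r(y)\}\Big\|\le\delta,\qquad G_1\sim\gamma .
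\]
By \eqref{eq:Tder} and Lemma~\ref{lem:time}(ii), the $k$th time derivatives of $(Z_t,G_t)$ and of $F_{\ell_*}(Z_t)$ have $L^2$ norm at most $C\sqrt d\,(br\varrho^{-3})^k$. As $br\varrho^{-3}$ is small, a Gauss--Legendre rule $(t_j,p_j)$ with $O(1)$ nodes computes the integral with negligible error. Hence (i) holds for $y_j^*=y+r\ell_*T_{\ell_*}(Z_{t_j})$. Its second statement is exact for these points, by Lemma~\ref{lem:time}(i).

\emph{Step 3: circuits.} It remains to approximate $y_j^*$ within $\delta M$ in $L^2$. On the mesh of Step~2, Lemma~\ref{lem:picard} gives circuits for $T_\ell$ and $T_\ell^{-1}$ that are accurate under $\gamma$ and $\mu_\ell$, respectively. Together with Lemma~\ref{lem:time}(ii), it also gives a circuit for the solution of \eqref{eq:hamell} at times $\theta\le C\varrho^3$, namely
\[
\omega_\theta=T_\ell(Z)\cos\theta+G\sin\theta-\ell\int_0^\theta\sin(\theta-t)\nabla f_s(\ell\omega_t)\,dt .
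\]
Composing these circuits, we approximate
\[
\varphi(\theta)=T_\ell^{-1}(\omega_\theta)-Z\cos\theta-G\sin\theta
\]
by a sum of gates of $f$ with weight at most $C$. We approximate $S_\ell$ in the same way.

Now $\varphi'(0)=J_\ell G$, and Lemma~\ref{lem:time}(ii) gives $\|\varphi^{(k)}\|\le C\sqrt d\,\varrho^{-2k}$. A $k$-point difference formula with spacing $\varrho^3$ therefore computes $J_\ell G$ with error $C\sqrt d\,\varrho^{k-3}$. Its coefficients are $O(\varrho^{-3})$. Consequently the field of Step~2 is approximated by a sum of gates of $f$ with weight at most $C(b/r)\varrho^{-4}$. The Lipschitz constant of this sum is $Cbr\varrho^{-4}$, which is small. A last application of Lemma~\ref{lem:picard} gives circuits for $Z_{t_j}$, and hence circuits $y_j$ for $y_j^*$.

The numbers of Picard iterations do not depend on $c''$. The size is thus a fixed power of $Ch_0^{-1}\log\Delta$, which is cheap when $c''$ is small enough.

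Finally, the argument of every gate $\nabla f_s$ is $\ell(Z\cos\theta+G\sin\theta)$, for some $0\le\theta\le\varrho$, plus gates of weight at most $C(b/r)\varrho^{-4}$. Returning to the original units multiplies these weights by $r^2$. Since $1-\ell\cos\theta\le s^2+\varrho\le2s$, we obtain (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:unfold}}

\begin{proof}
The ratio $|w|/\sigma$ grows by a factor of at most $\sqrt2$ per level. Thus Lemma~\ref{lem:level} applies at every level, with $b$ replaced by $Cb$.

The gates inside each centre have small total weight. By induction over the tree, $y_j$ is 2-Lipschitz in $y$ and $2r$-Lipschitz in each of $Z$ and $G$. This proves (ii). The same induction shows that every new centre $y'$ satisfies
\begin{equation}\label{eq:mag}
|y'-y|\le C(r|Z|+r|G|+M).
\end{equation}

At depth $i$ the radius is $\varrho^ir$. Replacing the gates at that depth by leaves costs at most $C|w|\varrho^irM\le C\sigma\varrho^iM$ in $L^2$. Replacing $\nu_{y',\varrho^ir}$ by $N(y',\varrho^{2i}r^2I)$ costs at most $C\varrho^iM$. Claim (i) follows by applying Lemma~\ref{lem:level}(i) from the leaves upwards.

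For (iii), write each new centre as
\[
(1-a_1)y+a_1(y+rZ)+a_2rG+e' .
\]
The two middle terms are known. The first term has weight at most $2s\,\wt(y)$, and the last has weight at most $C\varrho^{-4}br$. The radius is $sr\ge\varrho r$. Hence each level at most doubles the load and adds $C\varrho^{-5}b$. It also multiplies the size by a cheap factor, and there are $O(1)$ levels.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sim}}

\begin{proof}
Define procedures $\mathrm{Sim}_k(e,\sigma)$ recursively. For $k=0$, drop all gates and return $c+\sigma G$. For $k\ge1$, unfold the $j$th gate of $e$ with noise level $\sigma_j=\sigma|w_j|/\wt(e)$, and answer every request with $\mathrm{Sim}_{k-1}$. Return the sum of $c$, the outputs, and Gaussian noise of variance $\sigma^2-\sum_j\sigma_j^2$.

Suppose that $br_0\le\Delta^{-c}$, and fix a number $k_*$ of generations. By Proposition~\ref{prop:unfold}(iii), all loads that occur in $\mathrm{Sim}_{k_*}$ are at most $b_*=C\varrho^{-5k_*}b$. Choose $\varrho$ so that $b_*/b$ is cheap and $b_*r_0\le\Delta^{-c/2}$. Next choose the unfolding depth, and last the circuits of Lemma~\ref{lem:level}. The total number of leaves is then a cheap multiple of the size of $e$. A leaf is used only through $w\nabla\Phi(x_l)+\sigma G$, which is a multiple of a noisy gradient of precision at most $Cb_*$.

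We claim that $\mathrm{Sim}_k$ has $W_2$ error at most $\sigma\varepsilon_kM(e)$, where
\[
\varepsilon_0=Cb_*,\qquad\varepsilon_k=C(b_*r_0\,\varepsilon_{k-1}+\delta).
\]
The case $k=0$ follows from the definition of the load. For $k\ge1$, write the answer to a request $(y',r')$ as $y'+r'Z'$. By induction, given the past, $Z'$ can be coupled with a standard Gaussian vector $Z$ at $L^2$ distance at most $\varepsilon_{k-1}M(y')$. Since $r_0\varepsilon_{k-1}\le C$, inequality \eqref{eq:mag} gives $\|M(y')\|\le CM(e)$.

The vectors $Z$ constructed in this way drive an exact run of Algorithm~\ref{alg:unfold}. By Proposition~\ref{prop:unfold}(i)--(ii), the $j$th gate has error at most $(C|w_j|r_0\varepsilon_{k-1}+\sigma_j\delta)M(e)$. Summing over $j$ proves the claim. For large $k_*$, the quantity $\varepsilon_{k_*}$ is negligible. To pass to total variation, keep half of the variance aside and add it at the end.

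For the last statement, unfold the gate $\nabla\Phi_r(y)$ with $w=0$ and $b=r$, and answer the requests by the first part. With exact answers, a leaf is within $\delta M$ of $\nu=\nu_{y,r}$ in $W_2$. Add $N(0,\delta I)$ noise to the leaf. A translate of $\nu$ by $u$ has relative entropy at most $(1+r^{-2})|u|^2$ with respect to $\nu$. By Pinsker's inequality, the resulting total variation error is at most $C\sqrt\delta\,(M+\sqrt d/r)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:mix}}

\begin{proof}
Hamiltonian flows and rotations of the momenta preserve $\cH$. Moreover, if $G$ is independent of $(Y,\xi)$, then convexity of relative entropy gives
\begin{equation}\label{eq:shear}
\cH(Y,G+\xi)\le\cH(Y)+\|\xi\|^2/2 .
\end{equation}

\emph{Step 1: entropy balance.} Given $\tau=t$, inequality \eqref{eq:shear} and data processing give $\cH(x_t,y^+,p^+)\le H_n+\cE_n(t)$ and $H_{n+1}(t)\le\cH(y^+,p^+)$. Therefore
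\begin{equation}\label{eq:bal}
\cE_n(t)\le\cD_n(t),\qquad\cH(x_t\mid y^+,p^+)\le\cD_n(t).
\end{equation}
Condition (C1) yields $0\le\cD_n\le2(H_n-H_{n+1})+4\delta(1+H_n)$. Setting $\bar H=H_0+4N\delta(1+H_0)$, we get $H_n\le\bar H$ for $n\le N$, and $\sum_{n<N}\cD_n\le2\bar H$.

\emph{Step 2: a continuous version of the position.} The law $\nu^V_{y^+,\sqrt2}$ is $\frac12$-strongly log-concave. By \eqref{eq:bal} and Talagrand's inequality, we can couple the next position $x^+$ with $x_\tau$, given $(y^+,p^+)$, so that $\|x^+-x_\tau\|^2\le4\cD_n$. This coupling does not change the law of any single iteration.

Define offsets by $o_0=0$ and $o_{n+1}=e^{-\tau/h}o_n+x_\tau-x^+$. Then $\|o_{n+1}\|\le\frac23\|o_n\|+2\sqrt{\cD_n}$. Thus the quantities $\mathsf d_n(t)=\cD_n(t)+\|o_n\|^2$ satisfy
\begin{equation}\label{eq:sumd}
\sum_{n<N}\mathsf d_n\le C\bar H .
\end{equation}
During iteration $n$, put $Y_t=x_t+e^{-t/h}o_n+\tilde G$, where $\tilde G\sim\gamma$ is a single vector independent of everything else. This curve is continuous from one iteration to the next, and its equilibrium law is $\pi_W$. With $q_t=\sqrt2\,v_t-p_t$, its velocity is
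\[
\dot Y_t=(p_t+q_t)/\sqrt2-h^{-1}e^{-t/h}o_n .
\]

By \eqref{eq:shear}, both $\cH(x_t,p_t,q_t,Y_t)$ and $\cH(x_t,z,Y_t)$ are at most $H_n+\cE_n(t)+\|o_n\|^2/2$. Given $\tau=t$, the vector $y^+$ can be realized as $Y_t+(G+\xi_t-e^{-t/h}o_n)$. So \eqref{eq:shear} also gives
\[
H_{n+1}(t)\le\cH(Y_t,p_t)+\cE_n(t)+\|o_n\|^2,\qquad H^x_{n+1}(t)\le\cH(Y_t)+\mathsf d_n(t),
\]
where $H_n^x$ denotes $\cH(x)$ at iteration $n$. Put $\mathsf g=\bar H+\mathsf d_n(t)-\cH(Y_t)$. The chain rule yields
\begin{equation}\label{eq:cond}
\begin{gathered}
\cH(q_t\mid Y_t,p_t)\le2\mathsf d_n(t),\qquad\cH(p_t\mid Y_t)\le\mathsf g,\qquad\cH(x_t,z\mid Y_t)\le\mathsf g,\\
0\le\mathsf g\le\bar H-H^x_{n+1}(t)+2\mathsf d_n(t).
\end{gathered}
\end{equation}

\emph{Step 3: the corrector.} Let $Y_t^*$ be the image of $Y_t$ under the Brenier map from its conditional law to $\pi_W$, and let $B$ be the Jacobian of this map at $Y_t$. Put $u_t=Y_t-Y^*_t$ and $\cC=\E\ip{p_t}{u_t}$. Talagrand's inequality and \eqref{eq:cond} give
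\begin{equation}\label{eq:size}
\|u_t\|^2\le2\Lambda^2\{\bar H+\mathsf d_n(t)\},\qquad|\cC|\le2\Lambda\{\bar H+\mathsf d_n(t)\}.
\end{equation}
The curve $u_t$ does not depend on the extra randomness used by $\zeta_t$. Hence (C2) gives
\[
\dot\cC=-\E\ip{f_t}{u_t}/\sqrt2+\E\ip{p_t}{\dot u_t}.
\]

For the first term we use Lemma~\ref{lem:force} conditionally on $Y_t$. In case (a), the law of $x_t$ given $Y_t$ has mean squared $W_2$ distance at most $2\mathsf g$ from $\nu^V_{Y_t,1}$. In case (b), couple $(x_t,z)$ given $Y_t$ with $\nu^V_{Y_t,1}\otimes\gamma$ at the same cost. The map $\chi_t$ is Lipschitz in $z$, and $\nu^U_{x,1}$ is Lipschitz in $x$. Moreover, mixing $\nu^U_{x,1}$ over $x\sim\nu^V_{Y_t,1}$ gives $\nu^U_{Y_t,\sqrt2}$. Replacing first $z$ and then $x_t$, we find that the law of $\chi_t(x_t,z)$ given $Y_t$ has mean squared distance at most $C(\mathsf g+\delta^2)$ from $\nu^U_{Y_t,\sqrt2}$. In both cases,
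\[
-\E\ip{f_t}{u_t}\le-\E\{W(Y_t)-W(Y_t^*)\}+C\mathsf g+C\delta(1+\|u_t\|).
\]
For the second term, Lemma~\ref{lem:kin} and \eqref{eq:cond} give
\[
\E\ip{p_t}{\dot u_t}\le-\E\log\det B/\sqrt2+C\mathsf g+C\Lambda h^{-2}\mathsf d_n(t).
\]
By change of variables, $\cH(Y_t)=\E\{W(Y_t)-W(Y_t^*)+\log\det B\}$. Altogether,
\[
\dot\cC\le-\bar H/\sqrt2+C\mathsf g+C\Lambda h^{-2}\mathsf d_n(t)+\delta .
\]

\emph{Step 4: summation.} At the end of an iteration $u$ is unchanged, and $p_\tau$ is replaced by $p^+$. By \eqref{eq:bal} and \eqref{eq:size}, this changes $\cC$ by at most $C\Lambda(\varsigma^2\bar H+\mathsf d_n)$ on average. Recall that $\Lambda\varsigma^2=h^2$.

Integrate the bound on $\dot\cC$ up to $\tau$ and average, using $\E\tau=h/2$ and the nonnegativity of $\mathsf g$ and $\mathsf d_n$. One iteration increases $\cC$ by at most
\[
-h\bar H/4+Ch(\bar H-H^x_{n+1})+C\Lambda h^{-1}\mathsf d_n+\delta .
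\]
Initially $\cC=0$, and after $N$ iterations $\cC\ge-C\Lambda\bar H$. We sum over $n<N$ and use \eqref{eq:sumd} together with $Nh\ge\Lambda h^{-2}$. For a constant $c_0>0$, this gives
\[
\frac1N\sum_{n=1}^NH_n^x\le(1-c_0)\bar H+\delta .
\]
The left side bounds the initial entropy of the next epoch, and $\bar H-H_0$ is negligible. The claim follows by iteration.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:copy}}

\begin{proof}
Let $h=\Delta^{-c}$ with $c>0$ arbitrarily small, and rescale so that $L=h^2$. Then $\Lambda\le2\sqrt\kappa/h$. When we use Section~\ref{sec:circ}, we pass to the units in which $L=1$, where $\nabla V$ is $h$ times a gate of radius $h$.

Start from $y=X_0+\sqrt3\,G$, and condition all entropies on $X_0$. By convexity, the initial entropy is at most $Cd/\lambda$. We first define an ideal chain with $\xi=\xi'=0$, which is stationary when we do not condition on $X_0$.

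\emph{Step 1: a quadrature rule whose weights depend only on the node.} For fixed $K$, there is a list of $n_0\le(2k)^K$ strings in $\{0,1\}^k$ in which any $K$ coordinates are uniformly distributed. To obtain it, evaluate all polynomials of degree less than $K$ over a binary field at $k$ points, and keep one bit of each value. Add each string, modulo two, to the first $k$ binary digits of one uniform number in $[0,1]$. Each of the $n_0$ resulting nodes is uniform. A polynomial of degree at most $K$ is a sum of terms that involve at most $K$ of these digits. Its average over the nodes thus equals a Riemann sum with $2^k$ points. We take $k=O(\log\Delta)$. This is an elementary higher-order digital net; compare \citet{Dick08}.

Given $t$, apply this rule in the variable $\log s$, on consecutive cells of length $h$, the last of which ends at $\log t$. Discard the nodes below a negligible threshold $s_0$ that does not depend on $t$. We obtain at most $n_*=\lceil h^{-2}\rceil$ nodes $s_j$, with weights $w(s_j)$, where $w(s)=sh/n_0$. They satisfy
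\begin{equation}\label{eq:unb}
\E\sum_jw(s_j)\psi(s_j)=\int_0^t\psi(s)\,\mathbf 1(s\ge s_0)\,ds
\end{equation}
for every integrable $\psi$. By Lemmas~\ref{lem:tensor} and~\ref{lem:time}(ii), at stationarity the rule integrates $s\mapsto\nabla V(x_s)$ over $[0,t]$ with negligible $L^2$ error.

\emph{Step 2: the perturbation.} Let $\sigma=n_*^{-1/2}$. Draw standard Gaussian vectors $z_1,\dots,z_{n_*}$ conditionally on $\sigma\sum_jz_j=z$. For each node, unfold $-w(s_j)\nabla V(x_{s_j})$ with noise level $\sigma$, exact answers, and $G_*=z_j$. Proposition~\ref{prop:unfold} applies with $b=r=h$, because $w(s_j)\le\sigma$.

Let $\hat g_j=\sum_lp_l\nabla U(x_l)$ be the resulting average over the leaves. If $z_j\sim\gamma$, then
\[
z_j+\sigma^{-1}w(s_j)\{\nabla V(x_{s_j})-\hat g_j\}
\]
has a law close to $\gamma$. Apply to this vector the optimal coupling between that law and $\gamma$, and call the result $z_j'$. We choose the accuracy of the unfolding after $s_0$. Then the displacement caused by the coupling, divided by $w(s_j)$, is negligible in $L^2$ at stationarity.

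Put $\zeta_t=\sigma\sum_j(z_j'-z_j)$. Given $(x,v)$, every kernel $z_j\mapsto z_j'$ preserves $\gamma$ exactly. Hence the chain is stationary and $\cE_n=0$, which gives (C1).

The conditional law of $z_j$ given $z$ does not depend on $j$ or $t$, and the kernel depends on $t$ only through $s_j$. For $s\ge s_0$, we can therefore define $f_s$, independently of $t$, by
\[
\E\{\sigma(z'_j-z_j)\mid x,v,z,\,s_j=s\}=w(s)\{\nabla V(x_s)-f_s\}.
\]
For $s<s_0$, put $f_s=\nabla V(x_s)$. Then \eqref{eq:unb} gives the identity in (C2). For $s\ge s_0$, case (b) holds by Proposition~\ref{prop:unfold}(i)--(ii), with $\chi_s$ a leaf chosen with probabilities $p_l$.

By Proposition~\ref{prop:mix} and Pinsker's inequality, the pair formed by $X_0$ and the ideal output is within negligible distance of $\pi\otimes\pi$.

\emph{Step 3: implementation.} At stationarity, $p_\tau$ differs negligibly in $L^2$ from
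\[
p-\sum_jw(s_j)\hat g_j/\sqrt2 .
\]
By Lemmas~\ref{lem:time}(ii) and~\ref{lem:picard}, $x_s$ is negligibly close to a circuit of bounded size and load at most $h$. Substituting this circuit for $x_s$ changes $\hat g_j$ negligibly, by Proposition~\ref{prop:unfold}(ii). The noise in step~3 of Algorithm~\ref{alg:epoch} turns these differences into negligible total variation errors.

Proposition~\ref{prop:sim} answers the requests of the unfolding and generates $y^+$. It also samples $\nu^U_{y,\sqrt3}$ and $\nu^U_{x,1}$. The total number of gradients is a cheap multiple of $Nn_*\le C\sqrt\kappa\,h^{-6}$, and $c$ is arbitrary.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:cold}}

\begin{proof}
Write $g_t=\nabla V(x_t)$, and let $|\cdot|_h$ be the norm of $L^2([0,h],dt/h)$. Let $R^K$ be $g$ minus its orthogonal projection onto the polynomials of degree less than $K$. Put
\[
\mathsf R_K=\E|R^K|_h^2,\qquad\mathsf R'_K=\E|DR^K|_h^2,
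\]
where $D$ differentiates with respect to the initial point $(x,v)$. Both sequences are nonincreasing. Talagrand's inequality gives $\mathsf R_0\le2d+4\Lambda^2H_n$.

\emph{Step 1: a control variate.} Fix $K$. Draw one uniform node in each of $K$ separated subintervals of $[0,h]$ of length $h/(2K)$. Let $\mathcal I$ denote polynomial interpolation at these nodes. Then $\E|\mathcal Ig-g|_h^2\le C\mathsf R_K$.

For a function $P$, put $x^P_t=x+tv-\int_0^t(t-s)P_s\,ds$ and $v^P_t=v-\int_0^tP_s\,ds$. The map $P\mapsto\mathcal I[\nabla V(x^P)]$ is $Ch^2$-Lipschitz, and it sends $g$ to $\mathcal Ig$. A bounded number of iterations from zero therefore gives a polynomial $P$ such that $\varepsilon=|P-g|_h$ satisfies
\[
\E\varepsilon^2\le C\mathsf R_K+\delta\,\mathsf R_0 .
\]

\emph{Step 2: removing the bias.} We combine multilevel Picard iteration \citep{EHJK19} with randomized truncation \citep{RG15}. Condition on $(x,v,P)$, and let $n=\lceil h^{-2}\rceil$. Put $X^0=(x^P,v^P)$, and define $X^k=(x^k,v^k)$ by
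\[
X_t^k=X^0_t-\sum_{l<k}\frac t{n^{k-l}}\sum_{i\le n^{k-l}}\big((t-s_i)\eta^l_{s_i},\ \eta^l_{s_i}\big).
\]
Here $\eta^0=\nabla V(x^0)-P$, and $\eta^l=\nabla V(x^l)-\nabla V(x^{l-1})$ for $l\ge1$. Every summand uses an independent uniform $s_i\in[0,t]$ and independent copies of the lower levels.

Let $e_k=\sup_t\|x^k_t-x_t\|$ and $e_{-1}=\varepsilon$. Separating bias and variance gives, for $k\ge1$,
\[
h^{-1}e_k+\sup_t\|v_t^k-v_t\|\le Ch\Big\{e_{k-1}+\sum_{l<k}h^{k-l}(e_l+e_{l-1})\Big\}.
\]
By induction, $e_k\le Ch^{k+2}\varepsilon$ and $\|v^k_t-v_t\|\le Ch^{k+1}\varepsilon$ for each fixed $k\ge0$. The size of $X^k_t$ is at most $Cn^k$.

Let $J=O(1)$ be the least integer with $h^{2J}\le\varsigma^2$. Take independent Bernoulli variables $B_k$ with means $n^{1-k}$, and set
\[
(\hat x_t,\hat v_t)=X_t^0+\sum_{k=1}^JB_k\,n^{k-1}(X^k_t-X_t^{k-1}).
\]
These circuits have the stated sizes and weights. Their mean squared error is at most $Ch^2\varepsilon^2$, and their bias is at most $Ch\varsigma\varepsilon$.

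Now put $\xi_t=\hat x_t-x_t$ and $\zeta_t=\hat v_t-\E(\hat v_t\mid x,v)$, and let $\xi'_t$ carry the remaining bias of $\hat v_t$. Then (C2) holds in case (a). Given $(x,v)$, the vector $\zeta_t$ is centred and independent of $z$. Adding it to $z$ cannot decrease the conditional differential entropy, and it raises the second moment by $\|\zeta_t\|^2$. Thus $\cH(x,v,z+\zeta_t)\le H_n+\|\zeta_t\|^2/2$, and
\begin{equation}\label{eq:err}
\cE_n\le Ch^2\,\mathsf R_K+\delta(1+H_n).
\end{equation}

\emph{Step 3: a reverse Poincar\'e inequality.} We claim that
\begin{equation}\label{eq:rp}
\mathsf R'_K\le h^{-1/2}\,\mathsf R_K+\delta .
\end{equation}
Let $a_k^2=\E|D^kR^K|_h^2$. Lemma~\ref{lem:tensor}, the chain rule and Gr\"onwall's inequality give $a_k\le C\sqrt d$ for each fixed $k\ge1$.

The law of $(x,v)$ is a mixture of the measures $\nu^V_{y,\sqrt2}\otimes N(p/\sqrt2,I/2)$, whose potentials have Hessian at most $2I$. Integrating by parts in each component and using \eqref{eq:div}, we get $a_k^2\le a_{k-1}(a_{k+1}+\sqrt2\,a_k)$.

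If $a_1\le h^{-1/4}a_0$, there is nothing to prove. Otherwise, the last inequality gives $a_{k+1}/a_k\ge h^{-1/4}-\sqrt2\,k$. Then $a_1\le C\sqrt d\,h^{(k-1)/4}$ for every fixed $k$. This proves \eqref{eq:rp}.

\emph{Step 4: dissipation controls the residual.} Regard $R=R^K_t$ as a function of $(x_t,v_t)$. It is $C$-Lipschitz, so $x_t\mapsto x_t-\theta R$ is a diffeomorphism for small $\theta>0$. For a matrix $A$ of operator norm at most $1/2$, we have $-\log\det(I-A)\le\mathrm{tr}\,A+|A|^2$. This substitution therefore changes $\cH(x_t,v_t,z+\zeta_t)$ by at most
\[
-\theta\,\E\{\ip{g_t}R-\mathrm{div}_{x_t}R\}+C\theta^2\,\E(|R|^2+|DR|^2).
\]
The output $y^+$ is unchanged if we replace $\xi_t$ by $\xi_t+\theta R$ at the same time. Bounding $H_{n+1}(t)$ by \eqref{eq:shear} in this representation gives
\begin{equation}\label{eq:dv}
\E\ip{g_t}{R}\le\E\,\mathrm{div}_{x_t}R+\cD_n(t)/\theta+C\theta\,\E(|R|^2+|DR|^2).
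\end{equation}
The time average of the left side is $\mathsf R_K$.

The divergence is a sum of Poisson brackets, namely $\sum_i\{R_i,v_{t,i}\}$. As the flow is symplectic, these brackets can be computed in the initial variables $(x,v)$. The function $v_t+\int_0^tR_s^{K-1}\,ds$ is a polynomial in $t$ of degree less than $K$, and $DR^K$ is orthogonal to all such polynomials. Hence
\[
\frac1h\int_0^h\mathrm{div}_{x_t}R_t^K\,dt=-\frac1h\int_0^h\sum_i\Big\{R^K_{t,i},\int_0^tR^{K-1}_{s,i}\,ds\Big\}\,dt\le h\,|DR^K|_h\,|DR^{K-1}|_h .
\]
The expectation of the right side is at most $h\,\mathsf R'_{K-1}$.

Average \eqref{eq:dv} over $t$, take $\theta$ to be a sufficiently small constant times $\sqrt h$, and use \eqref{eq:rp}. We obtain
\[
\mathsf R_K\le2\sqrt h\,\mathsf R_{K-1}+Ch^{-1/2}\,\cD_n+\delta .
\]
This argument applies to every fixed degree, whichever degree the integrator uses. Iterating it gives $\mathsf R_K\le Ch^{-1/2}\cD_n+\delta(1+H_n)$ for large $K$. By \eqref{eq:err}, $\cE_n\le Ch^{3/2}\cD_n+\delta(1+H_n)$, which implies (C1).
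\end{proof}

\subsection{Proof of Proposition~\ref{prop:mean}}

\begin{proof}
By symmetry and rescaling, it suffices to sample $N(a\bar\nu,2I)$ for $0<a\le2Q^3$. If $a$ is negligible, return $aX+\sqrt2\,G$ with $X\sim\nu$, which has error at most $a\sqrt d$. Otherwise we reduce the task to a cheap number of tasks of precision at most $a/Q^3$. After $O(1)$ such reductions, the precision is negligible.

\emph{Step 1: replacing many summands by few.} Fix $K\ge2$ and distinct numbers $c_1,\dots,c_K$ with $\sum c_j=0$ and $\sum c_j^2=1$. Let $n=\lceil Q^{16}\rceil$ and $\ell=C_0a/\sqrt n$. Then $n\{a/(n\ell)\}^k\le C_0^{-2}$ for all $k\ge2$.

The first $K$ power sums have an invertible Jacobian at $(c_j)$, since it is a Vandermonde matrix up to scaling. For a large constant $C_0$, the inverse function theorem therefore gives paths $c_j(t)$, $t\in[0,1]$. They start at $c_j$, have bounded derivatives, and satisfy
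\[
\sum_jc_j(t)=0,\qquad\sum_j\{\ell c_j(t)\}^k+n(ta/n)^k=\sum_j(\ell c_j)^k\quad(2\le k\le K).
\]

Draw once from the parent law, and apply Proposition~\ref{prop:copy} independently $n+K+1$ times. Up to a negligible error, this gives independent samples from $\nu$. We take one of them as the origin, so that $\E|\bar\nu|^2\le d$. Call the others $X_i$ and $X_j'$, and put
\[
Y=\sqrt{1-\ell^2}\,G+\frac an\sum_{i\le n}X_i+\ell\sum_{j\le K}c_j(1)X_j' .
\]
Let $S=\sum_jc_jX'_j$, which is centred and has an accessible law. By Lemma~\ref{lem:match}, the law of $Y-a\bar\nu$ is within $C\sqrt d\,\ell^{K+1}$ in $W_2$ of the law of $\ell S+\sqrt{1-\ell^2}\,G$. This is negligible for large $K$.

\emph{Step 2: transport to a Gaussian law.} Write the potentials of $\nu$ and of $S$ as $|x|^2/2+f$ and $|x|^2/2+f^S$, where $f$ and $f^S$ are convex. Let $T_\ell$ be the map of Lemma~\ref{lem:time}(i) for $f^S$. Its inverse is 2-Lipschitz, so
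\[
Y+(T_\ell^{-1}-\mathrm{id})(Y-a\bar\nu)
\]
is negligibly close to $N(a\bar\nu,I)$ in $W_2$.

By \eqref{eq:tweedie}, $\bar\nu=-\nabla f_1(0)$. Lemmas~\ref{lem:time}(i) and~\ref{lem:picard} thus approximate this vector by an expression of bounded size in $\nabla f_1(0)$ and $\nabla f_s^S$, where $1-\ell^2\le s^2\le1$. This expression has weight at most $C\ell$, and its centres have weight at most $C(\ell^2+a\ell)$.

Put $r=\sqrt{a\ell}$, so that $\ell\le r\le Ca/Q^4$, and let $s_1^2=1-2r^2$. Take $f_{s_1}$ and $f^S_{s_1}$ as base potentials. All radii then lie in $[r,\sqrt2\,r]$, and the load at noise level one is at most $Cr$. The circuit is admissible, and its magnitude has $L^2$ norm at most $C(1+a)\sqrt d$.

Proposition~\ref{prop:sim} now samples $N(a\bar\nu,2I)$ using a cheap number of noisy gradients, whose precision is a cheap multiple of $r$. By \eqref{eq:tweedie}, each of them is a noisy mean of $\nu^f_{x,s_1}$ or of $\nu^{f^S}_{x,s_1}$. These laws arise from accessible ones by adding to the potential a quadratic function with Hessian $(s_1^{-2}-1)I$, which lies between $0$ and $I$. They are therefore accessible. This completes the reduction.

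Parent laws have condition number at most $L+C$, and one gradient of their potential costs $O(1)$ gradients of $U$. The cost now follows from Proposition~\ref{prop:copy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let $\Delta=\max(\kappa d/\epsilon,\Delta_0)$ and $Q=\Delta^{\alpha/18}$. We prove the following statement by induction on $j$. A law of dimension $O(\Delta)$ and condition number $O(Q^{2j})$ can be sampled with negligible error, and the expected number of gradients is a cheap multiple of $Q^{j+16}$.

We allow any starting point within distance $\lambda^{-1/2}\exp(\log^2\Delta)$ of the mode. The sampler first performs $\lceil Q^j\log^3\Delta\rceil$ steps of Nesterov's method, after which Assumption~\ref{ass} holds. We take the resulting point $x_0$ as the origin. By convexity, the relative entropy of $N(x_0,r^2I)$ with respect to $\pi*N(0,r^2I)$ is then at most $Cd/(\lambda r^2)$.

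For $j=0$, rescale so that $L=1$, and let $r=1/Q$. Run the proximal sampler, which alternates $y=x+rG$ and $x\sim\nu^U_{y,r}$. Each iteration contracts relative entropy by a factor $(1+\lambda r^2)^{-2}$ \citep{CCSW22}. Hence $O(Q^2\log\Delta)$ iterations suffice, and each is cheap by Proposition~\ref{prop:sim}.

For $j\ge1$, rescale so that $\lambda=Q^{-2}$. Then $L=O(Q^{2j-2})$ and $\Lambda\le2Q$. Let $1/h$ be an arbitrarily small power of $\Delta$. Run Algorithm~\ref{alg:epoch} from $y=x_0+\sqrt3\,G$ with the update \eqref{eq:update}. By Propositions~\ref{prop:mix} and~\ref{prop:cold}, a cheap multiple of $Q$ iterations gives negligible error. The draws from $\nu^U_{y,\sqrt3}$ and $\nu^U_{x,1}$ are covered by the induction hypothesis.

To implement \eqref{eq:update}, put $r=h^2/Q^2$ and $s^2=1-r^2$. Regard $\nabla V$ as a gate of radius $r$ with base potential $U_s$. The load at the root is at most $Ch^{-2}\varsigma^{-3}\le Q^2$, and the load at the centres is at most $Ch^2/r=CQ^2$. Since $Q^2r=h^2$ is small, the circuits are admissible.

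By Proposition~\ref{prop:sim}, an iteration needs, in expectation, a cheap number of noisy gradients of $U_s$. By \eqref{eq:tweedie}, these are noisy means of the accessible laws $\nu^U_{x,s}$, with precision at most $Q^3$. Proposition~\ref{prop:mean} provides them. Its parent laws are again covered by the induction hypothesis.

In the ideal run, the entropy bound and Talagrand's inequality give polynomial second moments for the state, and hence for the magnitudes. Within an iteration, the linear terms of the parent laws result from a bounded-depth composition of maps of linear growth with polynomial coefficients. Their second moments are therefore polynomial too. By Markov's inequality, the condition on the starting point fails in some recursive call only with negligible probability. Thus the total error is negligible.

Up to a cheap factor, the expected cost is
\[
Q\big(Q^{(j-1)+16}+Q^{16}Q^{j-1}\big)=2Q^{j+16},
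\]
which completes the induction. Finally take $j=\lceil\log\sqrt\kappa/\log Q\rceil\le9/\alpha+1$. Then $Q^j\le Q\sqrt\kappa$. Tuning the cheap factor to be at most $Q$, we obtain an expected cost of at most $\sqrt\kappa\,Q^{18}=\sqrt\kappa\,\Delta^\alpha$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}

\begin{proof}
Rescale so that $L=1$, and run the algorithm of Theorem~\ref{thm:main} with accuracy $\epsilon/3$. The algorithm never branches on an oracle answer. Each query, and the output, is a linear combination of $x_0$, Gaussian vectors and earlier gradients. The number of operations and the coefficients are bounded in terms of $(d,\kappa,\epsilon,\alpha)$. Hence gradient errors of norm at most $\eta$ change the output by at most $B\eta$, where $B$ depends only on these parameters.

Forward differences with step $t$ use $d+1$ evaluations, that is, $\lceil(d+1)/m\rceil$ rounds. Their error is at most $\eta=t\sqrt d/2$. Add $N(0,\sigma^2I)$ noise to the output, where $\sigma=\epsilon/(3\sqrt d)$. By Pinsker's inequality, this noise moves $\pi$ by at most $\epsilon/3$ in total variation. Choosing $t$ so that $B\eta/\sigma\le\epsilon/3$ completes the proof.
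\end{proof}

\section{Technical results}\label{app:tech}

\subsection{Regularity and integration of smoothed flows}

Splitting the indices of a tensor into two nonempty groups turns it into a matrix. Let $|A|_\star$ be the largest operator norm obtained in this way. Then $|A|\le\sqrt d\,|A|_\star$ on $\R^d$.

Suppose that $A\cdot B$ joins two tensors, each of order at least two, along one index. Any split of $A\cdot B$ extends to splits of $A$ and of $B$ in which the joined index is an output of one tensor and an input of the other. Thus $|A\cdot B|_\star\le|A|_\star|B|_\star$. In particular, bounds in this norm pass through the chain rule with no factor depending on $d$.

\begin{lemma}\label{lem:tensor}
If $0\preceq\nabla^2\Phi\preceq\eta I$, then $|D^k\Phi_r|_\star\le C_k\eta r^{2-k}$ for $k\ge2$. For every finite convex $\Phi$, we have $|D^k\Phi_r|_\star\le C_kr^{-k}$.
\end{lemma}

\begin{proof}
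By scaling we may take $r=1$. Then $\nu=\nu_{y,1}$ has Poincar\'e constant at most one. For Lipschitz vector functions $F_i$, define Wick products $F_I$, indexed by sets $I$, by the generating function
\[
\exp\Big\{\sum_i\ip{t_i}{F_i}-\psi(t)\Big\},
\]
where $\psi$ is the joint cumulant generating function under $\nu$. For nonempty $I$, we have $\E F_I=0$ and $\nabla F_I=\sum_{i\in I}\nabla F_i\otimes F_{I\setminus i}$. Induction and the Poincar\'e inequality give, for every constant tensor $T$,
\[
\|\ip T{F_I}\|\le|I|!\,|T|\prod_{i\in I}\mathrm{Lip}(F_i).
\]

For disjoint nonempty $I$ and $J$, this bounds the operator norm of $\E(F_I\otimes F_J)$. The generating function of these expectations is $\exp\{\psi(s+t)-\psi(s)-\psi(t)\}$. Hence $\E(F_I\otimes F_J)$ is a sum of tensor products of cumulants, over the partitions whose blocks all meet both $I$ and $J$. Isolating the partition with one block and using induction, we see that a joint cumulant has $\star$-norm at most $C_k\prod_i\mathrm{Lip}(F_i)$.

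By \eqref{eq:tweedie}, $D^k\Phi_1(y)$ is the joint cumulant of $\nabla\Phi(X)$ and $k-1$ copies of $X$. This proves the first claim. For the second, apply the first to $\Phi_{r/\sqrt2}$.
\end{proof}

For $\mu\propto e^{-\Theta}$, let $\nabla^*u=\ip{\nabla\Theta}u-\mathrm{div}\,u$. This is the adjoint of $\nabla$ in $L^2(\mu)$, and on tensors it acts on one index. We have
\begin{equation}\label{eq:div}
\nabla\nabla^*u=\nabla^*\nabla u+(\nabla^2\Theta)u,\qquad\|\nabla^*u\|^2\le\|\nabla u\|^2+\E\ip u{(\nabla^2\Theta)u}.
\end{equation}
The flow in part (i) of the next lemma is the heat-flow transport of \citet{KM12}.

\begin{lemma}\label{lem:time}
(i) Let $f$ be finite and convex, and write $s=\sqrt{1-\ell^2}$ for $\ell\in[0,1)$. Let $T_\ell$ be the flow of $\partial_\ell\omega=-\nabla f_s(\ell\omega)$, and put $F_\ell=\nabla f_s(\ell\,T_\ell Z)$. Then $T_\ell Z$ has law $\mu_\ell\propto\exp\{-|\omega|^2/2-f_s(\ell\omega)\}$, which is the law of $\ell X+sG$ for $X\sim\nu^f_{0,1}$. Moreover,
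\[
\E\,\nu^f_{\ell T_\ell Z,\,s}=\nu^f_{0,1},\qquad\|\partial_\ell^kF_\ell\|\le C_k\sqrt d\,s^{-2k-1}\quad(k\ge1).
\]
(ii) Let $\mu\propto e^{-\Theta}$, and let $\Omega$ be an antisymmetric matrix field. Suppose that $|D^k\Theta|_\star\le C_k\varrho^{-k}$ for $k\ge2$, that $|D^k\Omega|_\star\le C_ka\varrho^{-k}$ for $k\ge0$, and that a map $F$ satisfies $|D^kF|_\star\le C_k\varrho^{-k}$ for $k\ge1$. Along the stationary flow of $\nabla^*\Omega$,
\[
\|\partial_t^kF(\omega_t)\|\le C_k\sqrt d\,(a\varrho^{-2})^k\quad(k\ge1).
\]
Hamiltonian flows are the case in which $\Omega$ is the constant symplectic matrix.
\end{lemma}

\begin{proof}
For tensor fields, use the Sobolev norms $\sum_{j\le k}\varrho^j\|\nabla^ju\|$. By \eqref{eq:div}, the operators $\nabla$ and $\nabla^*$ have norm at most $C/\varrho$, with the loss of one derivative. Write $A\bullet u$ for a contraction of $u$ with a nonempty proper subset of the indices of $A$. By the product rule, this operation has norm at most $C\max_{j\le k}\varrho^j\sup|D^jA|_\star$.

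For (ii), antisymmetry gives $\partial_tF=\sum_{i,j}\nabla_j^*(\Omega_{ij}\partial_iF)$. Iterating this identity proves the bound.

For (i), take standard Gaussian vectors $(X,\omega)$ with correlation $\ell$, and reweight their joint law by $e^{-f(X)}$. Then $X\sim\nu^f_{0,1}$ and $\omega\sim\mu_\ell$. Given $\omega$, the law of $X$ is $\nu^f_{\ell\omega,s}$.

Let $A_k=(D^kf_s)(\ell\omega)$. The equation $\partial f_s/\partial(s^2)=(\mathrm{tr}\,\nabla^2f_s-|\nabla f_s|^2)/2$ gives $\partial_\ell\log\mu_\ell=-\nabla^*A_1$. This is the continuity equation of the flow, so $T_\ell Z\sim\mu_\ell$.

Let $\mathsf D$ be the derivative along the flow. Differentiating the same equation gives the first identity below. The second follows from the chain rule, and the third from the second by duality:
\begin{gather*}
\mathsf DA_k=\nabla^*A_{k+1}+\ell\sum A_i\cdot A_j,\\
\mathsf D\nabla u=\nabla\mathsf Du+\ell A_2\nabla u,\qquad
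\mathsf D\nabla^*u=\nabla^*\mathsf Du+\ell\nabla^*(A_2u).
\end{gather*}
The sum has boundedly many terms, each with $i,j\ge2$ and $i+j=k+2$. In addition, $(\nabla^*A)\bullet u=\nabla^*(A\bullet u)+A\bullet\nabla u$, and a contraction with $A_i\cdot A_j$ is a composition of two contractions.

Now $\mathsf DA_1=\nabla^*(A_2\bullet I)$. By induction, $\mathsf D^kA_1$ is a finite sum of words in $\nabla$, $\nabla^*$ and the operators $A_j\bullet$, applied to the identity matrix. Give degree one to $\nabla$ and $\nabla^*$, and degree $j$ to $A_j$. Every word then has degree $2k+1$. The bound follows from Lemma~\ref{lem:tensor}, the estimates of the first paragraph with $\varrho=s$, and $|I|=\sqrt d$.
\end{proof}

\begin{lemma}\label{lem:picard}
Let a random path solve $\omega_t=c_t+\int k(t,s)F_s(\omega_s)\,ds$ on an interval of length $T\le1$, where $|k|\le1$. Partition the interval into cells, with a fixed number of Gauss--Legendre nodes in each. Suppose that the piecewise interpolant of $s\mapsto F_s(\omega_s)$ has $L^2$ error at most $\eta$ at every $s$. Suppose also that at each node a circuit $\hat F_s$ satisfies $\|\hat F_s(\omega_s)-F_s(\omega_s)\|\le\eta$ and $T\,\mathrm{Lip}(\hat F_s)\le\Delta^{-c}$. Then $n$ Picard iterations give circuits $\hat\omega_t$ with
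\[
\sup_t\|\hat\omega_t-\omega_t\|\le C\eta+\Delta^{-cn/2}\sup_t\|\omega_t-c_t\| .
\]
The weight of $\hat\omega_t-c_t$ is at most $CT\max_s\wt(\hat F_s)$. Its size is at most $C(1+S)^n$, where $S$ is the total size of the circuits $\hat F_s$.
\end{lemma}

\begin{proof}
Start from $c_t$. At each iteration, replace the integrand by the interpolant of the values $\hat F_s(\hat\omega_s)$ at the nodes. The resulting coefficients have absolute sum at most $CT$. Each iteration therefore multiplies the error by at most $C\Delta^{-c}$ and adds at most $C\eta$. The bounds on the weight and the size follow from the construction.
\end{proof}

\subsection{Transport inequalities}

The first lemma extends the inexact-oracle inequality of \citet{DGN14} to smoothed potentials.

\begin{lemma}\label{lem:force}
Let $0\preceq\nabla^2\Phi\preceq I$, and let the law of $x$ be within $\eta$ of $\nu_{y,s}$ in $W_2$. For every $y^*$,
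\[
\Phi_s(y^*)\ge\Phi_s(y)+\ip{\E\nabla\Phi(x)}{y^*-y}-(1+s^2)\eta^2/2 .
\]
\end{lemma}

\begin{proof}
Couple $x$ optimally with $X\sim\nu_{y,s}$. Let $X^*=X+y^*-y+b(X)$ be the image of $X$ under the Brenier map to $\nu_{y^*,s}$. By change of variables,
\[
\Phi_s(y^*)-\Phi_s(y)=\E\Big\{\Phi(X^*)-\Phi(X)+\frac{2\ip{X-y}b+|b|^2}{2s^2}-\log\det(I+\nabla b)\Big\}.
\]
Integration by parts gives
\[
\E\log\det(I+\nabla b)\le\E\,\mathrm{div}\,b=\E\ip{\nabla\Phi(X)+(X-y)/s^2}{b}.
\]
Convexity and smoothness give $\Phi(X^*)-\Phi(X)\ge\ip{\nabla\Phi(x)}{X^*-X}-|X-x|^2/2$. It remains to use
\[
\ip{\nabla\Phi(x)-\nabla\Phi(X)}b+|b|^2/(2s^2)\ge-s^2|X-x|^2/2 . \qedhere
\]
\end{proof}

The next lemma extends the corrector estimate of \citet{Lu26} to a velocity that differs from the momentum.

\begin{lemma}\label{lem:kin}
Let $W$ be smooth and $\Lambda^{-2}$-convex, with $\Lambda\ge1$. Let $Y_t$ be the sum of a $C^1$ curve in $L^2$ and an independent standard Gaussian vector. Let $T_t$ be the Brenier map from the law of $Y_t$ to $\pi_W$, and put $u_t=Y_t-T_t(Y_t)$ and $B=\nabla T_t(Y_t)$. Then $u_t$ is locally Lipschitz in $L^2$. For almost every $t$, any decomposition $\dot Y_t=(p+q)/\sqrt2+e$ satisfies
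\[
\E\ip p{\dot u_t}\le-\E\log\det B/\sqrt2+C\,\cH(p\mid Y_t)+C\Lambda\{\cH(q\mid Y_t,p)+\|e\|^2\}.
\]
\end{lemma}

\begin{proof}
The potential of $Y_t$ has Hessian at most $I$, and that of the target has Hessian at least $\Lambda^{-2}I$. The contraction theorem of \citet{Caf00} then gives $\nabla T_t\preceq\Lambda I$. Both densities are smooth and positive, locally uniformly in $t$. By the interior estimates of \citet{Caf90}, $\nabla T_t$ is locally H\"older continuous, locally uniformly in $t$. By uniqueness of the Brenier map, $\nabla T_t(y)$ is therefore jointly continuous in $(t,y)$. It is also positive definite.

Let $Y_t^*=T_t(Y_t)$, and let $\mathsf B_t$ be the Bregman divergence of the convex potential of $T_t^{-1}$. Since all $Y^*_t$ have the same law,
\[
\E\ip{Y_s-Y_t}{Y_s^*-Y^*_t}=\E\{\mathsf B_t(Y_s^*,Y^*_t)+\mathsf B_s(Y_t^*,Y^*_s)\}\ge\|Y_s^*-Y^*_t\|^2/\Lambda .
\]
Thus $Y^*_t$ is locally Lipschitz in $L^2$, and hence differentiable at almost every $t$. At such a time, Fatou's lemma gives $\E\ip{\dot Y}{\dot Y^*}\ge\E\ip{\dot Y^*}{B^{-1}\dot Y^*}$. Moreover, $\dot Y^*-B\dot Y$ is the limit of $\{T_s(Y_t)-T_t(Y_t)\}/(s-t)$, so it is a function of $Y_t$.

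Let $\bar p$, $w$ and $w^*$ be the conditional means of $p$, $\dot Y$ and $\dot Y^*$ given $Y_t$. We have shown that $\dot Y^*-w^*=B(\dot Y-w)$. Substituting this into the previous inequality gives $\E\ip w{w^*}\ge\|w^*\|^2/\Lambda$.

Put $a=1/\sqrt2$ and $f=a\,\E(q\mid Y_t,p)+e$. Then $\|f\|^2\le2\cH(q\mid Y_t,p)+2\|e\|^2$ and $w=a\bar p+\E(f\mid Y_t)$. The conditional means therefore contribute
\[
\E\ip{\bar p}{w-w^*}\le\|\bar p\|\|w\|+a^{-1}\big(\|f\|\|w^*\|-\|w^*\|^2/\Lambda\big)\le C\|\bar p\|^2+C\Lambda\|f\|^2 .
\]

Let $b_i$ be the eigenvalues of $B$, and let $\theta_i$ be the conditional variances of $p$ along the corresponding eigenvectors. The fluctuations contribute
\[
\E\ip{p-\bar p}{(I-B)\dot Y}\le a\,\E\sum_i\theta_i(1-b_i)+\|f\|\Big\{\E\sum_i\theta_i(1-b_i)^2\Big\}^{1/2}.
\]
The function $k(t)=t-1-\log t$ is at least $(\sqrt t-1)^2$. Hence, for $0<b\le\Lambda$,
\[
\theta(1-b)=-\log b+k(\theta)-k(\theta b),\qquad\theta(1-b)^2\le8\Lambda\{k(\theta)+k(\theta b)\}.
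\]
By Young's inequality, the fluctuations contribute at most
\[
-a\,\E\log\det B+2a\,\E\sum_ik(\theta_i)+C\Lambda\|f\|^2 .
\]
Finally, $\|\bar p\|^2+\E\sum_ik(\theta_i)\le2\cH(p\mid Y_t)$, because a product Gaussian law maximizes entropy for given coordinate variances.
\end{proof}

The last lemma uses higher-order Stein kernels in the spirit of \citet{Fat21}.

\begin{lemma}\label{lem:match}
Let the $X_i$ be independent copies of a centred, 1-strongly log-concave vector. Let $a_i(t)$, $t\in[0,1]$, be $C^1$ weights such that $\sum_ia_i(t)^k$ is constant for $2\le k\le K$. For $s\ge1/2$, put $Y_t=sG+\sum_ia_i(t)X_i$. Then the laws of $Y_0$ and $Y_1$ are within $C_K\sqrt d\,\sup_t\sum_i|\dot a_i||a_i|^K$ in $W_2$.
\end{lemma}

\begin{proof}
Let $g$ be a centred tensor-valued function of $X$. The Poincar\'e inequality and the Riesz representation theorem give a field $\tau$ with $\|\tau\|\le\|g\|$ and $\E(g\varphi)=\E(\tau\cdot\nabla\varphi)$ for all test functions $\varphi$. Apply this to $g=X$, then to $\tau-\E\tau$, and so on. We obtain constant tensors $c_k$ and a field $\tau_K$, with $\|\tau_K\|\le\sqrt d$, such that
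\[
\E(X\varphi)=\sum_{k=1}^{K-1}c_k\cdot\E\nabla^k\varphi+\E(\tau_K\cdot\nabla^K\varphi).
\]
For a test function $\psi$, it follows that
\[
\frac d{dt}\E\psi(Y_t)=\sum_{k=1}^{K-1}\Big(\sum_i\dot a_ia_i^k\Big)c_k\cdot\E\nabla^{k+1}\psi(Y_t)+\sum_i\dot a_ia_i^K\,\E\{\tau_K(X_i)\cdot\nabla^{K+1}\psi(Y_t)\}.
\]
The first sum vanishes by assumption. In the second, integrate by parts $K$ times in $G$. Each expectation becomes
\[
s^{-K}\,\E\ip{\tau_K(X_i)\cdot\mathrm{He}_K(G)}{\nabla\psi(Y_t)},
\]
where $\mathrm{He}_K$ is the Hermite tensor and $\|\tau_K\cdot\mathrm{He}_K(G)\|\le\sqrt{K!\,d}$. The laws of $Y_t$ therefore solve a continuity equation whose velocity has $L^2$ norm at most $C_K\sqrt d\sum_i|\dot a_i||a_i|^K$. Integrating over $t$ gives the bound.
\end{proof}

\end{document}
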